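# The price of a near-metric: lower bounds for clustering directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The Kendall-tau distance for directed acyclic graphs (DAGs), due to Malmi, Tatti and Gionis, charges 1 for a reversed edge and $p$ for a missing one. For small $p$ it obeys the triangle inequality only up to a factor of order $1/p$, and replacing it by a metric gives an $O(1/p)$-approximation for clustering. We study how far this ratio can be improved when $p$ is a sufficiently small constant and the number $k$ of clusters is part of the input. We first show that some ratio of order $\log(1/p)$ is **NP**-hard to achieve. Our main result assumes the randomized Gap Exponential Time Hypothesis: an algorithm with ratio $\rho$ and running time $O(N^t)$ must have $\rho t>p^{-1}/\log^{20}(1/p)$. This holds even if all inputs are total orders and the algorithm may use $k/p$ clusters. The ratio $O(1/p)$ is then optimal, up to a polylogarithmic factor, among algorithms whose exponent does not depend on $p$. If $(1+\varepsilon)k$ clusters are allowed, a randomized algorithm matches the whole trade-off up to a polylogarithmic factor.

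**Keywords** Directed acyclic graphs · Clustering · Relaxed triangle inequality · Hardness of approximation

## 1 Introduction

Preferences and information cascades often order only some pairs of items, which makes DAGs a natural model for them. Malmi et al. (2015) extended the Kendall-tau distance to DAGs and posed the problem of clustering DAGs around $k$ centroids. Their distance has a penalty $p$ for a pair that only one of the graphs orders, and a penalty $q\le p$ for a pair that neither orders. They proved that clustering is **NP**-hard. They also proved a relaxed triangle inequality, with slack $(1+q)/(2p)$ for $p\le 1/2$.

A near-metric can be handed to an algorithm for metric $k$-median at the price of its slack. For DAG clustering this gives the ratio $O(1/p)$. The loss is largest when $p$ is small, that is, when a centroid should rather leave a pair unordered than contradict a member of its cluster. In this paper we ask whether the loss is necessary.

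### 1.1 Lower bounds

We prove two lower bounds. Both hold for every sufficiently small constant $p>0$ and every $0\le q\le p$, with $k$ part of the input.

- It is **NP**-hard to approximate DAG clustering within $c_0\log(1/p)$, for an absolute constant $c_0>0$ (Proposition 1).
- Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), an algorithm with ratio $\rho$ and running time $O(N^t)$ on instances of size $N$ satisfies
$$\rho\cdot t>\frac{1/p}{\log^{20}(1/p)}.$$
This remains true if the inputs are total orders and $k/p$ centroids are allowed (Proposition 2).

Under Gap-ETH, therefore, almost the entire slack has to be paid, either in the ratio or in the exponent of the running time. To our knowledge, no lower bound growing with $1/p$ was known before.

### 1.2 Tightness

With exactly $k$ centroids, the ratio $O(1/p)$ is achieved with an absolute exponent (Proposition 3). This matches the second bound at one end, up to the polylogarithmic factor. With $(1+\varepsilon)k$ centroids, for fixed $\varepsilon>0$, we obtain the expected ratio $O(\log(2t)/(pt))$ in time $N^{O(t)}$ for every integer $1\le t\le 1/p$ (Proposition 4). So ratio can indeed be exchanged for exponent. We do not know whether this is possible with exactly $k$ centroids.

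Section 2 fixes notation. Sections 3 and 4 prove the lower bounds, and Sect. 5 gives the algorithms. Section 6 discusses earlier work and the origins of our tools, and Sect. 7 concludes.

## 2 Preliminaries and notation

All graphs in an instance share a vertex set $V$. The *state* of an unordered vertex pair in a DAG is the direction of the edge joining it, or *blank* if there is no such edge. Fix rationals $0\le q\le p\le1$ with $p>0$. The distance $K(G,C)$ is a sum of penalties over all pairs. The penalty is

- $0$ for equal directions,
- $1$ for opposite directions (a *conflict*),
- $p$ if exactly one state is blank,
- $q$ if both states are blank.

**Problem 1** (*DAG Clustering*) Given DAGs $G_1,\dots,G_M$, not necessarily distinct, and a number $k$, find DAGs $C_1,\dots,C_k$ minimizing $\sum_i\min_j K(G_i,C_j)$.

The size of an instance is $N=M|V|^2$, and OPT is its optimal cost. An algorithm has ratio $\rho$ if its expected cost is at most $\rho\cdot\mathrm{OPT}$. When an algorithm may use additional centroids, OPT still refers to $k$ centroids. We write $\log$ for the binary logarithm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless they carry the subscript $p$.

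Our hard instances are described by *sign vectors* $x\in\{+,-,0\}^d$. The DAG of $x$ has two vertices $u_i,v_i$ for each coordinate $i$, and all edges from $\{u_i,v_i\}$ to $\{u_j,v_j\}$ for $i<j$. It has the edge $(u_i,v_i)$ if $x_i=+$, the edge $(v_i,u_i)$ if $x_i=-$, and neither if $x_i=0$. This DAG is a ranking with ties, and it is a total order if $x$ has no blank coordinate.

Suppose that all inputs have this form. They agree on every pair other than the pairs $\{u_i,v_i\}$, and making a centroid agree with them there increases no distance. We may therefore treat centroids as sign vectors too, and compute $K$ coordinate by coordinate.

*Example 1* Let $J\ge\max(4,1/p)$ be a power of two, and let $k=1$. The rows of a $J\times J$ Hadamard matrix are at pairwise distance $J/2$, and the all-blank centroid costs $pJ$ per input. Now take $J$ vectors that are $+$ on disjoint blocks of $J/4$ coordinates and $-$ elsewhere. Their pairwise distances are again $J/2$. However, the all-minus centroid is optimal, and it costs $J/4$ per input.

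Thus the distances between inputs can leave the optimum undetermined up to a factor $1/(4p)$. A cluster is especially cheap when its disagreements are confined to few coordinates. Our main result shows that such clusters are hard to find.

## 3 A logarithmic lower bound

We reduce from set cover. Call a set system *$B$-bounded* if every set has at most $B$ elements and every element lies in at least one and at most $B$ sets. The next lemma is the construction of Lund and Yannakakis (1994) with constant parameters (see also Trevisan 2001). We include the argument because we need both bounds at once.

**Lemma 1** *There is $c>0$ such that, for every large enough constant $B$, it is **NP**-hard to approximate $B$-bounded set cover within $c\log B$.*

*Proof* A projection game is a bipartite graph with a map $\pi_e$ from left labels to right labels on each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to that of its right end. Fix an integer $g\ge2$. By the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998), it is **NP**-hard to distinguish satisfiable games from games in which every labeling satisfies less than a $1/(2g^2)$ fraction of the edges. The degrees and label sets have size $g^{O(1)}$, and cloning vertices makes the graph regular.

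Choose a set $U$ with a subset $U_y$ for each right label $y$, so that any cover of $U$ by at most $g$ of these subsets and their complements uses both $U_y$ and $U\setminus U_y$ for some $y$. Random subsets work with $|U|=2^{O(g)}$, since each of the $g^{O(g)}$ forbidden families covers $U$ with probability at most $(1-2^{-g})^{|U|}$.

The elements are the pairs consisting of an edge and a point of $U$. A left vertex $v$ with label $x$ gives the set $\bigcup_{e\ni v}\{e\}\times U_{\pi_e(x)}$. A right vertex $v$ with label $y$ gives the set $\bigcup_{e\ni v}\{e\}\times(U\setminus U_y)$. This system is $2^{O(g)}$-bounded.

A satisfiable game on $n$ vertices gives a cover of size $n$. Conversely, take a cover of size at most $gn/4$. At least half of the edges have at most $g$ chosen labels at their two ends together, and each such edge is satisfied by some pair of chosen labels. Giving each vertex a random one of its chosen labels satisfies an expected fraction of at least $1/(2g^2)$. The gap is therefore $g/4$, and we take $g=\Theta(\log B)$. □

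**Proposition 1** *There is $c_0>0$ such that, for all sufficiently small $p>0$ and all $0\le q\le p$, it is **NP**-hard to approximate* DAG CLUSTERING *within $c_0\log(1/p)$. This holds even if the inputs are rankings with ties.*

*Proof* Set $B=\lfloor p^{-1/6}\rfloor$, $u=B^3$ and $w=u^2$, so that $pw\le1$. Take a $B$-bounded system of distinct sets $S_1,\dots,S_k$ with minimum cover size $\tau$. The number of clusters is this same $k$.

We use one *gate* coordinate and a block $I_e$ of $u$ coordinates for each element $e$. There are two kinds of inputs.

- For each set $S_i$ we take $w$ copies of a vector $x_i$. It is $+$ on the blocks $I_e$ with $e\in S_i$, and $-$ elsewhere, including the gate.
- For each element $e$ we take one vector $y_e$. It is $+$ on the gate and on $I_e$, blank on the blocks of the other elements that share a set with $e$, and $-$ elsewhere.

Given a minimum cover, use the vectors $x_i$ as centroids, with the gate made blank for the sets in the cover. The copies of the $x_i$ pay $\tau pw$ in total. Each $y_e$ pays at most $p(1+B(B-1)u)\le pB^2u$ to the centroid of a set covering $e$. There are at most $B\tau$ elements, so
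$$\mathrm{OPT}\le 2\tau pw.$$

Conversely, consider $k$ centroids of total cost $\Phi pw$. We construct a cover of size at most $6\Phi$. Assign each input to a nearest centroid, with all copies of $x_i$ assigned to the same one. Let $h_i$ be the number of coordinates in which $x_i$ differs from its centroid. Each difference costs at least $p$ per copy, so $\sum_i h_i\le\Phi$.

Call $i$ *settled* if $h_i<u/2$. Distinct vectors $x_i$ differ in at least $u$ coordinates, so settled indices have distinct centroids. Call the remaining centroids *free*. Their number is at most the number of unsettled indices, which is at most $2\Phi/u$.

Call an element $e$ *cheap* if $y_e$ pays less than $pw$. At most $\Phi$ elements are not cheap. Since $pw\le1$, a cheap element has no conflict with its centroid. That centroid therefore has no $-$ on the gate or on $I_e$.

Suppose a cheap element $e$ uses the centroid of a settled index $i$. Then $h_i\ge1$ because of the gate. Also $e\in S_i$, since otherwise $h_i\ge u$. All such elements are covered by the at most $\Phi$ sets with $h_i\ge1$.

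Suppose a free centroid serves $J$ cheap elements. It has no $-$ on their $J$ blocks, while each of their vectors is $-$ on at least $J-B^2$ of these blocks. Hence $pu(J-B^2)<pw$, which gives $J\le2u$. Free centroids thus serve at most $4\Phi$ cheap elements.

Adding one set for each element still uncovered gives a cover of size at most $6\Phi$. A ratio $\rho$ for clustering therefore gives a ratio $12\rho$ for $B$-bounded set cover, and Lemma 1 applies. □

## 4 A trade-off between ratio and running time

We use the randomized Gap-ETH of Dinur (2016) and Manurangsi and Raghavendra (2017). The bound on occurrences below is without loss of generality, by the linear-size reduction of Papadimitriou and Yannakakis (1991).

**Hypothesis** (*Gap-ETH*) There are constants $\gamma,\varepsilon_0>0$ and an integer $\Delta$ for which no randomized algorithm solves the following task in time $O(2^{\gamma n})$ with success probability $2/3$. The input is a 3-CNF formula with $n$ clauses in which every variable occurs in at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $2\varepsilon_0n$ clauses.

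We call formulas of the second kind *far from satisfiable*, and we treat $\gamma$, $\varepsilon_0$ and $\Delta$ as absolute constants.

**Proposition 2** *Assume Gap-ETH. There is $p_0>0$ such that the following holds for all $0<p\le p_0$, $0\le q\le p$ and $\rho,t\ge1$ with*
$$\rho t\le\frac{1/p}{\log^{20}(1/p)}.$$
*No randomized algorithm approximates* DAG CLUSTERING *within $\rho$ in time $O_p(N^t)$. This holds even if all inputs are total orders and the algorithm may output $k/p$ centroids.*

The inputs will be the indicator vectors of a family of $s$-element sets. For a satisfiable formula, almost all of the family will split into large groups with small unions. For a formula far from satisfiable, even a set of about $2/p$ points will contain far fewer members than one such group.

It is not enough to plant one good cluster, because clustering has to serve every input. The reduction must produce inputs that almost all lie in good clusters, without knowing a satisfying assignment. We therefore first encode the formula so that small parts of a correct encoding can be sampled without that knowledge.

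Throughout the section $p$ is small and fixed, and $n\to\infty$. Set
$$\sigma=60^4,\qquad j=2\sigma,\qquad \Lambda=\lceil2/p\rceil,\qquad r=\lfloor\log\Lambda\rfloor+1,\qquad s=jr^2+r,\qquad b=\lceil c_1tr^3\rceil,$$
where $c_1$ is an absolute constant chosen in Sect. 4.5. Note that $\Lambda<2^r$, and that $s\le1/p$ for small $p$.

We add fewer than $b$ clauses on fresh variables so that $n=b\ell$ for an integer $\ell$. A formula far from satisfiable still has at least $\varepsilon_0n$ violated clauses under every assignment.

### 4.1 Checks that hide the assignment

We work in the alternating group $A_5$, which has 60 elements. Represent each Boolean variable by $\Delta s+1$ group-valued unknowns, called its *shares*. The variable is read as true if the ordered product of its shares is not the identity.

Every function $A_5^3\to A_5$ can be written as a product of its arguments and constants, with repetitions allowed (Maurer and Rhodes 1965). There are only finitely many types of clauses. Hence each clause is equivalent to an equation
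$$z_1z_2\cdots z_L=1,\tag{1}$$
in which every letter is a share or a constant. By padding with identities, we give all these equations the same length $L$, with $s<L=O(s)$.

For each clause, take a grid of $L\times L$ unit squares, with edges directed rightwards and downwards and vertex columns numbered $0,\dots,L$. Label the top edges $z_1,\dots,z_L$. Label the other boundary edges with the constant $1$, and every remaining edge with a new unknown. Each square imposes the *check*
$$\text{top}\cdot\text{right}=\text{left}\cdot\text{bottom}.$$
If all checks of a grid hold, then all directed paths from its top left corner to its bottom right corner have the same product, and (1) follows. There are $m=nL^2$ checks in total. Put $\delta=\varepsilon_0/L^2$.

An *atom* is a check together with values for its unknowns that satisfy it. A check has at most $\sigma$ atoms. Two atoms are *compatible* if they agree on their common unknowns. In particular, different atoms of the same check are incompatible. Pairwise compatible atoms extend to an assignment of all unknowns. So if the formula is far from satisfiable, then
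$$\text{every set of pairwise compatible atoms has size at most }(1-\delta)m.\tag{2}$$

Split the clauses into $\ell$ *blocks* of $b$ clauses. Each block has $R=bL^2$ checks, and $m=R\ell$. A *view* is a set of $\ell$ atoms, one from each block. There are at most $(\sigma R)^\ell$ views. Two distinct views are *adjacent* if every atom of one is compatible with every atom of the other. An assignment *contains* a view if it agrees with all its atoms. An assignment that satisfies all checks contains exactly $R^\ell$ views.

For a satisfiable formula we define a random assignment $\Pi$. Fix a satisfying truth assignment, and fix for each variable a group element representing its truth value. Choose the shares of each variable uniformly, subject to having this element as their product. In each grid, give the vertices *potentials* $\psi$ as follows:

- the top vertex in column $i$ gets $z_1\cdots z_i$;
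- all other boundary vertices get $1$;
- interior vertices get independent uniform elements.

Give the edge $(u,v)$ the value $\psi(u)^{-1}\psi(v)$. By (1), these values agree with the boundary labels. They satisfy all checks.

**Lemma 2** *Given any formula as above and a set $X$ of $s$ views, we can compute in time $2^{O(s\ell)}\mathrm{poly}(n)$ a number $\mu(X)\in[0,1]$ with the following properties.*

*(i) If $\mu(X)>0$, then $\mu(X)\ge60^{-5s\ell}$ and the views in $X$ are pairwise adjacent.*

*(ii) If the formula is satisfiable, then $\mu(X)$ is the probability that $\Pi$ contains all views in $X$.*

*Proof* Mark the squares whose checks occur in $X$. There are at most $s$ marked squares in each grid, and at most $s\ell$ in total. Call a top letter *active* if some square below it is marked. The marked squares of a grid form a subgraph, whose connected components we treat separately.

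Consider the following experiment. Give independent uniform values to the shares that occur as active letters. Give independent uniform potentials to the interior grid vertices in each component. In a component that avoids the top side, give all boundary vertices potential $1$. In a component that meets the top side and has leftmost column $i_0$, give each boundary vertex in column $i$ the potential $z_{i_0+1}\cdots z_i$. All letters in this product are active, by connectivity. Finally, give each non-boundary edge $(u,v)$ of a marked square the value $\psi(u)^{-1}\psi(v)$.

Let $\mu(X)$ be the probability that the outcome agrees with all atoms in $X$. The experiment uses at most $5s\ell$ uniform group elements. This gives the time bound and (i).

For (ii), condition on the shares in $\Pi$. A component that meets the top side cannot meet the bottom side, as $s<L$. So in $\Pi$ each of its boundary vertices in column $i$ has potential $z_1\cdots z_i$. On the right side of the grid this uses (1). Multiply all potentials of the component on the left by $(z_1\cdots z_{i_0})^{-1}$. This changes no edge value in the component. The interior potentials remain independent and uniform, since components are vertex-disjoint.

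Given the shares, the marked squares therefore have the same distribution in $\Pi$ as in the experiment, and this distribution depends only on the active shares. At most $\Delta s$ of the $\Delta s+1$ shares of a variable are active. Hence the active shares are independent and uniform in $\Pi$ as well. □

### 4.2 The clustering instance

Define
$$\eta=\frac{\delta}{8\ln(4\sigma/\delta)},\qquad \kappa=\Big\lceil\frac{32\ln(\sigma R)}{\delta}\Big\rceil,\qquad D=\Big\lceil32\kappa\Big(\frac{\sigma R}{\eta}+rs\Big)\Big\rceil,\qquad a=4rD.$$
These numbers do not depend on $n$. Let $\nu=2^{\lceil\sqrt\ell\rceil}$. The reduction has three steps.

1. *Retain* each view independently with probability $\nu/R^\ell$.
2. Divide the $s$-sets $X$ of retained views with $\mu(X)>0$ into classes, according to the interval $(2^{-i-1},2^{-i}]$ that contains $\mu(X)$. Let $\mathcal X$ be a class with the largest sum of $\mu$.
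3. Use one coordinate for each retained view. For each $X\in\mathcal X$, create the input that is $+$ on $X$ and $-$ elsewhere. Set $M=|\mathcal X|$ and $k=\lfloor M/a^s\rfloor$.

If there are no such sets, or if $k=0$, we reject the formula. All inputs are total orders, so $q$ plays no role.

We need two properties of the retained views. A view is *almost inside* a set $B$ of atoms if at most $\eta\ell$ of its atoms lie outside $B$. For a set $Z$ of views, let $A(Z)$ be the union of their atoms. For sets of views $Z'$ and $Z''$, let
$$B(Z',Z'')=\{\alpha\in A(Z') : \alpha\text{ is compatible with every atom of }A(Z'')\}.$$

**Definition 1** A set $Z$ of views *traps* a view $v$ if there are $Z',Z''\subseteq Z$ such that $|B(Z',Z'')|\le(1-\delta/2)m$ and $v$ is almost inside $B(Z',Z'')$.

**Lemma 3** *With probability $1-o(1)$, both of the following hold.*

*(i) Every assignment that satisfies all checks contains between $\nu/2$ and $2\nu$ retained views.*

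*(ii) Every set $Z$ of at most $\Lambda$ views traps at most $\kappa|Z|$ retained views.*

*Proof* By the Chernoff bound, (i) fails for a fixed assignment with probability at most $2e^{-\nu/8}$. There are only $2^{O_p(\ell)}$ assignments, so a union bound proves (i).

For (ii), fix a set $B$ of at most $(1-\delta/2)m$ atoms, of which $B_i$ is the part in block $i$. Put $\xi=\delta/(4\sigma)$. The inequality of arithmetic and geometric means gives
$$\sum_{\text{views }v}\xi^{|v\setminus B|}\le\prod_{i=1}^{\ell}\big(|B_i|+\xi\sigma R\big)\le R^\ell(1-\delta/4)^\ell .$$
A view almost inside $B$ contributes at least $\xi^{\eta\ell}=e^{-\delta\ell/8}$ to this sum. So there are at most $R^\ell e^{-\delta\ell/8}$ such views.

A fixed set $Z$ of $z$ views, with $1\le z\le\Lambda$, thus traps at most $4^\Lambda R^\ell e^{-\delta\ell/8}$ views. For large $\ell$, the probability that at least $\kappa z$ of them are retained is at most
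$$\big(4^\Lambda\nu e^{-\delta\ell/8}\big)^{\kappa z}\le e^{-\delta\ell\kappa z/16}\le(\sigma R)^{-2\ell z}.$$
There are at most $(\sigma R)^{\ell z}$ choices of $Z$, and the empty set traps nothing. A union bound proves (ii). □

In the next two subsections we assume that both properties hold.

### 4.3 Satisfiable formulas

A *box* is the family of all $a^s$ transversals of $s$ disjoint sets of size $a$. Erdős (1964) proved that, for fixed $s$ and $a$ and large $v$, every family of at least $v^{s-1/a^{s-1}}$ subsets of size $s$ of a $v$-element set contains a box.

**Lemma 4** *If the formula is satisfiable and $n$ is large, then $k\ge1$ and $\mathrm{OPT}\le2pasM$.*

*Proof* By Lemma 2(ii), the sum of $\mu(X)$ over all $s$-sets of retained views is the expected number of such sets contained in $\Pi$. By Lemma 3(i), it is at least $\binom{\nu/2}{s}$. By Lemma 2(i) there are $O(s\ell)$ classes, so the sum of $\mu$ over $\mathcal X$ is $\Omega_p(\nu^s/\ell)$.

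Let $\mathcal X'\subseteq\mathcal X$ have at least $pM$ members. The values of $\mu$ on $\mathcal X$ are within a factor 2 of each other, so their sum over $\mathcal X'$ is also $\Omega_p(\nu^s/\ell)$. Some outcome of $\Pi$ therefore contains $\Omega_p(\nu^s/\ell)$ members of $\mathcal X'$. These members use at most $2\nu$ views. Every fixed positive power of $\nu$ grows faster than $\ell$, so Erdős's theorem finds a box in $\mathcal X'$.

We can thus remove boxes from $\mathcal X$ until fewer than $pM$ members remain. We remove at least one box and at most $k$. For each box, take the centroid that is blank on its $as$ views and $-$ elsewhere. Members of a box pay at most $pas$. Each remaining input pays at most $pas+s$ to any of these centroids. The total is at most $pasM+psM\le2pasM$. □

### 4.4 Formulas far from satisfiable

In this subsection the formula is far from satisfiable. We first extend (2) to several sets of atoms.

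**Lemma 5** *Let $B_1,\dots,B_j$ be sets of atoms such that, for $g\ne g'$, every atom of $B_g$ is compatible with every atom of $B_{g'}$. Then some $B_g$ has size at most $(1-\delta/2)m$.*

*Proof* Call a check *shared* if at least two of the sets contain an atom of it. All atoms of a shared check that occur in the sets are equal. These atoms, one for each shared check, are pairwise compatible, because each lies in at least two sets. By (2), the number $m'$ of shared checks is at most $(1-\delta)m$.

A shared check contributes at most $j$ to $\sum_g|B_g|$, and any other check contributes at most $\sigma=j/2$. Hence $\sum_g|B_g|\le j(m+m')/2\le j(1-\delta/2)m$. □

The next lemma is the core of the proof.

**Lemma 6** *A set $W$ of at most $\Lambda$ retained views contains at most $pa^s/2$ sets of $s$ pairwise adjacent views.*

*Proof* For $T\subseteq W$, let $\Gamma(T)$ be the set of views in $W$ that are adjacent to all members of $T$. In particular, $\Gamma(\emptyset)=W$.

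*Step 1: a small sample describes all neighborhoods.* We claim that every $U\subseteq W$ has a subset $Z$ with $|Z|\le|U|/(2\kappa)$ and the following property:

$(*)$ For every $T\subseteq W$ with $|T|<s$, all but at most $D$ views of $\Gamma(T)\cap U$ are almost inside $A(\Gamma(T)\cap Z)$.

Put each member of $U$ into $Z$ independently with probability $\theta=1/(4\kappa)$. By Markov's inequality, the size bound holds with probability at least $1/2$.

Fix $T$ and scan $\Gamma(T)\cap U$ in a fixed order. Call a view *novel* if it is not almost inside the union of the sampled views scanned before it. A view that is not novel is almost inside $A(\Gamma(T)\cap Z)$, so it suffices to bound the number of novel views.

Each sampled novel view adds more than $\eta\ell$ atoms to the union, and there are at most $\sigma R\ell$ atoms. Hence at most $\sigma R/\eta\le\theta D/2$ novel views are sampled. Whether a view is novel is determined before its own coin is tossed. The probability of meeting $D$ novel views is therefore at most
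$$\Pr\big[\mathrm{Bin}(D,\theta)\le\theta D/2\big]\le e^{-\theta D/8}\le e^{-rs}.$$
There are at most $\Lambda^s<2^{rs}$ choices of $T$, and $(2/e)^{rs}<1/2$. This proves the claim.

*Step 2: levels.* Let $W_0=W$. Given $W_h$, let $Z_h$ be the subset obtained from Step 1 with $U=W_h$. Let $W_{h+1}$ consist of the members of $W_h$ that $Z_h$ traps. By Lemma 3(ii),
$$|W_{h+1}|\le\kappa|Z_h|\le|W_h|/2.$$
Thus $W_r=\emptyset$. Every $v\in W$ has a unique *level* $h<r$ with $v\in W_h\setminus W_{h+1}$.

Let $(v_1,\dots,v_s)$ be a sequence of pairwise adjacent views in $W$. Write $\Gamma_i=\Gamma(\{v_1,\dots,v_{i-1}\})$, so that $v_i\in\Gamma_i$. Call position $i$ *covered* if $v_i$ is almost inside $A(\Gamma_i\cap Z_h)$, where $h$ is the level of $v_i$.

*Step 3: each level has fewer than $j$ covered positions.* Suppose that $i_1<\dots<i_j$ are covered positions whose views have level $h$. Put $Y_g=\Gamma_{i_g}\cap Z_h$ for $g\le j$, put $Y_{j+1}=\emptyset$, and let $B_g=B(Y_g,Y_{g+1})$.

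The sets $Y_g$ decrease, so $B_{g'}\subseteq A(Y_{g+1})$ for $g<g'$. By the definition of $B_g$, the sets $B_1,\dots,B_j$ satisfy the hypothesis of Lemma 5. Choose $g$ with $|B_g|\le(1-\delta/2)m$.

The view $v_{i_g}$ is almost inside $A(Y_g)$ and is adjacent to every member of $Y_{g+1}$. It is therefore almost inside $B_g$. So $Z_h$ traps $v_{i_g}$, which contradicts $v_{i_g}\notin W_{h+1}$.

*Step 4: counting.* There are at most $2^s$ choices for the set of covered positions, and by Step 3 this set has size at most $jr$. Fix it and choose the views from left to right. A covered position has at most $\Lambda$ choices. An uncovered position has at most $D$ choices on each level, by $(*)$. The number of sequences is thus at most
$$2^s\Lambda^{jr}(rD)^s=2^{-s}\Lambda^{jr}a^s\le2^{jr^2-s}a^s=2^{-r}a^s\le pa^s/2.\qquad\square$$

**Lemma 7** *Every solution with at most $k/p$ centroids has cost at least $M/2$.*

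*Proof* Consider a centroid at distance less than 1 from some input. It has no conflict with that input, so it has at most $s$ plus signs. It also has fewer than $1/p$ blanks. The set $W$ of coordinates on which it is not $-$ therefore has size at most $s+1/p\le\Lambda$.

Every $X\in\mathcal X$ at distance less than 1 from this centroid is a subset of $W$. By Lemmas 2(i) and 6, there are at most $pa^s/2$ such sets. All centroids together serve at most $ka^s/2\le M/2$ inputs at a cost below 1. □

### 4.5 Proof of Proposition 2

Suppose that the algorithm exists. We run it on the instance of Sect. 4.2 and accept the formula if the resulting cost is below $M/2$.

First consider the running time. We have $s,L=O(r^2)$ and $R=O(c_1tr^7)$. For any fixed $c_1$ and small enough $p$, the bound on $t$ gives $R\le1/p$, and hence $\log(\sigma R)=O(r)$. The size $N$ is at most $4(\sigma R)^{(s+2)\ell}=2^{O(r^3\ell)}$, and the instance is built in time $2^{O(r^3\ell)}\mathrm{poly}(n)$. Since $\ell=n/b$, the total time is $2^{O(n/c_1)}\mathrm{poly}(n)$, up to a factor depending on $p$. We fix $c_1$ so that this is at most $2^{\gamma n/2}$ for large $n$.

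Now consider correctness. The definitions give
$$1/\delta=O(r^4),\quad 1/\eta=O(r^4\log r),\quad \kappa=O(r^5),\quad D=O(tr^{16}\log r),\quad as=O(tr^{19}\log r).$$
By the assumption on $\rho t$, we obtain $\rho pas=O((\log r)/r)$. This is at most $1/20$ for small $p$.

Assume that the properties of Lemma 3 hold. For a satisfiable formula, Lemma 4 bounds the expected cost by $2\rho pasM\le M/10$, so we accept with probability at least $4/5$. For a formula far from satisfiable, Lemma 7 shows that we reject. The properties hold with probability $1-o(1)$, so this contradicts Gap-ETH. □

## 5 Approximation algorithms

Let $H(G,C)$ be the number of pairs whose states differ in $G$ and $C$. This is a metric. Let $\mathrm{bl}(G)$ be the number of blank pairs of $G$. Comparing penalties pair by pair gives
$$pH(G,C)\le K(G,C)\le H(G,C)+q\,\mathrm{bl}(G),\qquad q\,\mathrm{bl}(G)\le K(G,C).\tag{3}$$

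### 5.1 Clustering through a metric

The following baseline is standard.

**Proposition 3** DAG CLUSTERING *can be approximated within $O(1/p)$, with $k$ centroids, in time $N^{O(1)}$.*

*Proof* By (3), the optimal cost under $H$ is at most $\mathrm{OPT}/p$. Restricting the centroids to the inputs at most doubles this cost. A constant-factor algorithm for metric $k$-median (Charikar et al. 2002) thus finds centroids of $H$-cost $O(\mathrm{OPT}/p)$. By (3), their $K$-cost exceeds their $H$-cost by at most $q\sum_i\mathrm{bl}(G_i)\le\mathrm{OPT}$. □

### 5.2 Exchanging ratio for running time

Fix an integer $1\le t\le1/p$. Let $K_t$ be the distance obtained from $K$ by lowering the penalty of a conflict from $1$ to $tp$. Then
$$K_t\le K\le\frac{K_t}{tp},\qquad \max\big(pH(G,C),\,q\,\mathrm{bl}(G)\big)\le K_t(G,C)\le tpH(G,C)+q\,\mathrm{bl}(G).\tag{4}$$

A sequence of $t$ inputs defines a *candidate*: take the first of them and delete every edge whose reverse occurs in one of the others. There are at most $M^t$ candidates, and all are DAGs.

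**Lemma 8** *For every nonempty cluster $P$ of inputs and every DAG $C$, some candidate $C^*$ satisfies $\sum_{G\in P}K_t(G,C^*)\le3\sum_{G\in P}K_t(G,C)$.*

*Proof* Draw $G$ and the $t$ inputs defining $C^*$ independently and uniformly from $P$. Fix a pair. Let $f$, $f'$ and $z$ be the fractions of $P$ in which it is directed forwards, directed backwards and blank. The probability that $G$ and $C^*$ conflict on it is
$$\chi=ff'(1-f')^{t-1}+ff'(1-f)^{t-1}.$$
We have $\chi\le2f'$. We also have $t\chi\le f+f'$, because $tx(1-x)^{t-1}\le1$ on $[0,1]$.

If $C$ directs the pair forwards, its expected penalty is $p(tf'+z)$. The candidate is blank with probability at most $z+tf'$. Its expected penalty is therefore at most $2tpf'+p(2z+tf')$. The backward case is symmetric.

If the pair is blank in $C$, its expected penalty is $p(f+f')+qz$. That of the candidate is at most $tp\chi+2p(f+f')+qz$.

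In each case the candidate loses a factor of at most 3. Summing over the pairs proves the lemma. □

We combine candidates by intersecting their edge sets, which preserves acyclicity. For DAGs $C_1,\dots,C_g$ and any $i\le g$,
$$K_t\Big(G,\bigcap_l C_l\Big)\le K_t(G,C_i)+p\sum_lH(G,C_l).\tag{5}$$
Indeed, if the intersection differs from $C_i$ on a pair, it is blank there and pays at most $p$. Two of the graphs $C_l$ then differ on that pair, so one of them differs from $G$.

**Proposition 4** *For $0<\varepsilon\le1$ and every integer $1\le t\le1/p$, a randomized algorithm with running time $N^{O(t)}\mathrm{poly}(1/\varepsilon)$ finds at most $(1+\varepsilon)k$ centroids of expected cost*
$$O\Big(\frac{\log(2t)}{\varepsilon^2\,pt}\Big)\cdot\mathrm{OPT}.$$

*Proof* Solve the following linear program, where $G$ ranges over the inputs and $C$ over the candidates:
$$\min\sum_{G,C}x_{GC}K_t(G,C)\quad\text{subject to}\quad\sum_Cx_{GC}=1,\quad0\le x_{GC}\le y_C,\quad\sum_Cy_C\le k.$$
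Write $d_G=\sum_Cx_{GC}K_t(G,C)$. By Lemma 8 and (4), $\sum_Gd_G\le3\,\mathrm{OPT}$. After splitting each candidate into at most $M+1$ copies, we may assume that $x_{GC}\in\{0,y_C\}$. We call $y_C$ the *mass* of $C$.

Put $\beta=\varepsilon/4$ and
$$F_G=\{C:x_{GC}>0,\ K_t(G,C)\le d_G/\beta\}.$$
By Markov's inequality, $F_G$ has mass between $1-\beta$ and $1$.

Process the inputs in order of increasing $d_G$. If the members of $F_G$ that are not yet in a group have mass at least $1-2\beta$, make them a new *group*. This creates at most $k/(1-2\beta)\le(1+\varepsilon)k$ groups. From each group, draw $g=\lceil\beta^{-1}\ln(2t)\rceil$ members independently, in proportion to their masses. Output their intersection as a centroid.

Fix an input $G$. Call a group *relevant* if it meets $F_G$ and was created no later than the turn of $G$. At least $\beta$ of the mass of $F_G$ lies in relevant groups. Each group has mass at most 1, so with probability at least $1-e^{-\beta g}\ge1-1/(2t)$ some relevant group draws a member of $F_G$.

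A relevant group lies in some $F_{G'}$ with $d_{G'}\le d_G$. By (4) and the triangle inequality for $H$, each of its members $C$ satisfies
$$pH(G,C)\le3d_G/\beta,\qquad K_t(G,C)\le3td_G/\beta+d_G\le4td_G/\beta.$$
Apply (5) to a relevant group, taking for $C_i$ a drawn member of $F_G$ whenever a relevant group has drawn one. The expected $K_t$-cost of $G$ is at most
$$\frac{d_G}{\beta}+\frac1{2t}\cdot\frac{4td_G}{\beta}+\frac{3gd_G}{\beta}=O\big(\varepsilon^{-2}\log(2t)\big)\,d_G.$$
Summing over $G$ and using $K\le K_t/(tp)$ completes the proof. □

## 6 Related work

The distance and the clustering problem are due to Malmi et al. (2015), who approach clustering with a $k$-means type heuristic. On rankings with ties and for $q=0$, their distance is that of Fagin et al. (2006), who showed it to be a near-metric for $0<p<1/2$. The centroids constructed in our reductions are rankings with ties, so both lower bounds apply in that setting too.

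Clustering of permutations under metric distances has been studied by Chakraborty et al. (2023). For metric $k$-median without a list of candidate centers, Cohen-Addad et al. (2021) prove hardness within $2-o(1)$. No such bound can exceed a constant, since metric $k$-median has constant-factor algorithms. Our rounding builds on the filtering method of Lin and Vitter (1992). Building centroids from small samples is also a known idea for non-metric distances (Ackermann et al. 2010).

The closest earlier work to Sect. 4 concerns dense subgraphs. Manurangsi (2017) studies graphs of compatible partial assignments, in the tradition of Feige et al. (1996). Chalermsook et al. (2017) sample the vertices of such graphs to prove parameterized inapproximability under Gap-ETH, including a factor $k^{o(1)}$ for densest $k$-subgraph. Our views and their sampling follow these papers. Manurangsi et al. (2021) obtain stronger bounds for dense subgraphs from a planted clique hypothesis. These results concern a single dense set, whereas clustering requires dense sets that cover almost all inputs. Lemma 4 provides this cover, and Lemma 6 provides the count needed for a nearly linear trade-off under Gap-ETH.

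The idea of using zero knowledge to pass from finding one good set to covering by good sets is due to Feige and Kilian (1998), who applied it to the chromatic number. The grids of Sect. 4.1 are a version of the randomizing tableaux of Kilian (1988), which rest on the group programs of Barrington (1989); see also Kilian et al. (1997). Describing a large set by a small sample, as in Lemma 6, is in the spirit of Kleitman and Winston (1982).

## 7 Conclusions

The slack in the relaxed triangle inequality is a real obstacle to clustering DAGs. For small $p$, no polynomial-time algorithm achieves a ratio below $c_0\log(1/p)$ unless $\mathbf P=\mathbf{NP}$. Under randomized Gap-ETH, the product of the ratio and the running-time exponent is at least $1/p$ divided by a polylogarithmic factor. Up to such a factor, this is tight for a fixed exponent with $k$ centroids, and along the whole trade-off with $(1+\varepsilon)k$ centroids.

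Two questions remain. The first is whether Proposition 4 holds with exactly $k$ centroids. Together with Proposition 1, this would determine the best polynomial-time ratio as $\Theta(\log(1/p))$. The second is whether Proposition 2 follows from the ordinary Exponential Time Hypothesis.

Our lower bounds are asymptotic in $1/p$, and we have not optimized the constants or the exponent 20. They say nothing about the value $p=1/2$ used in the clustering experiments of Malmi et al.
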